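\documentclass[twoside,11pt]{article}

\usepackage{amsmath, mathtools, amssymb, amsthm}
\usepackage{microtype}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Vs}{V_{\mathrm{stat}}}
\newcommand{\Va}{V_{\mathrm{alg}}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\def\T{^\top}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE Exact Minimax Prediction Error over Symmetric Convex Bodies in High-Dimensional Gaussian Regression, and a Factor-Four Gap for First-Order Methods\par}
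\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider linear regression with $N$ observations, a standard Gaussian design, Gaussian noise of any level $\sigma\ge0$, and a target in an arbitrary sign- and permutation-invariant convex body $K\subseteq\RR^p$. We assume that $p/N\to\infty$ and $N/\log(p/N)\to\infty$. Uniformly in $K$ and $\sigma$, we determine the minimax prediction error, that is, $\sigma^2$ plus the squared estimation error, up to a factor $1+o(1)$. We do the same for estimators that have unlimited computing power but reach the design only through $Q$ adaptive matrix--vector products, where $3\log N\le Q=o(N)$. Both answers are explicit variational formulas. Their ratio is asymptotically at most four on every body, and four is attained. On the unit $\ell_1$ ball without noise, the minimax squared error is asymptotic to $\log(p/N)/(2N)$, while the best error achievable with $o(N)$ products is asymptotic to $2\log(p/N)/N$. The lower bounds use no complexity-theoretic assumption.
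\end{abstract}

\tableofcontents

\section{Introduction}

Consider the model
\begin{align}\label{model}
Y=X\beta+\sigma\xi,\qquad \beta\in K\subseteq\RR^p,
\end{align}
where $X\in\RR^{N\times p}$ and $\xi\in\RR^N$ have independent $N(0,1)$ entries, $\sigma\ge0$, and $p$ is much larger than $N$. The set $K$ is a convex body that is unchanged by permutations and sign changes of the coordinates. We call such a body symmetric.

Neykov \cite{neykov2026sparse}, continuing \cite{neykov2026fast}, proposed to treat all symmetric bodies at once, by least squares over the convex hulls $K^{(s)}$ of the $s$-sparse points of $K$. He proved an oracle inequality for sub-Gaussian designs. He also showed that the estimator is minimax on $K^{(s)}$ up to logarithmic factors, under conditions that include a lower bound on $\sigma$. This leaves two basic questions. What is the minimax risk on a general symmetric body? And can it be reached by the iterative methods with which such convex programs are solved in practice?

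For Gaussian designs we answer both questions, with sharp constants whenever the risk is not negligible compared with $\sigma^2$. This includes the noiseless problem. Put
\begin{align*}
L:=\log(p/N),\qquad k:=\frac{N}{2L},\qquad V_s(x):=\sigma^2+\sum_{j>s}(x_j^*)^2,
\end{align*}
where $x_1^*\ge\dots\ge x_p^*$ are the ordered absolute values of the entries of $x$. Define
\begin{align}
\Vs&:=\max\big\{V_0(x):\ x\in K,\ \ V_s(x)\ge e^{-s/k}\,V_0(x)\text{ for } s=1,\dots,N\big\},\label{def:stat}\\
\Va&:=\max\big\{V_0(x):\ x\in K,\ \ k\|x\|_\infty^2\le V_0(x)\big\}.\label{def:alg}
\end{align}
Suppose that $L\to\infty$ and $k\to\infty$. Let $\cM$ be the minimax squared error over $K$. Let $\cM_Q$ be the minimax squared error among estimators that use $X$ only through $Q$ adaptively chosen products $Xv$ or $X\T u$. We prove that
\begin{align}\label{intro:main}
\sigma^2+\cM=(1+o(1))\Vs,\qquad\quad
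\sigma^2+\cM_Q=(1+o(1))\Va\quad\text{if } 3\log k\le Q=o(N).
\end{align}
The second class contains projected and proximal gradient methods for any penalty, iterative thresholding, and approximate message passing, each run for $o(N)$ iterations. Since $N$ products reveal all of $X$, the order $N$ in this restriction is the largest possible. We also show that $\cM_Q\le(4+o(1))\cM+o(\sigma^2)$ for every $K$.

The two constraints have a simple meaning. Locating $s$ coordinates costs about $sL$ nats, and fitting the $s$ largest ones raises the log-likelihood by about $\frac N2\log(V_0/V_s)$. The constraint in \eqref{def:stat} says that no group of coordinates pays for itself. The constraint in \eqref{def:alg} says only that no single coordinate does.

For $K=RB_1^p$, the estimator of \cite{neykov2026sparse} is the constrained Lasso, and the risk bound proved there has order $\sigma R\sqrt{\log(ep)/N}+R^2\log(ep)/N$. Our formulas give, whenever $\sigma=O(R\sqrt{L/N})$,
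\begin{align*}
\cM=(1+o(1))\left(\sigma R\sqrt{\frac{2\log(p/N)}{N}}+\frac{R^2\log(p/N)}{2N}\right).
\end{align*}
At $\sigma=0$ they also give $\cM_Q=(1+o(1))\,2R^2\log(p/N)/N$, which is four times larger. So a convex constraint and an isotropic design do not make first-order methods minimax.

Exact constants over $\ell_q$ balls go back to Donoho and Johnstone \cite{dj1994} in the sequence model. For regression, rates over $\ell_q$ balls are given in \cite{raskutti2011}, and the order $R^2L/N$ is that of the squared Gelfand width of $RB_1^p$ \cite{garnaev1984}. Exact constants are known for $s$-sparse vectors when $s\log(p/s)$ is small compared with $N$ \cite{su2016,guo2024}, in which case the risk is $o(\sigma^2)$, and for Euclidean spheres \cite{dicker2016}. The closest earlier work is \cite{djmm2011}. It computes the worst-case error of the tuned Lasso over $\ell_q$ balls, $q\le1$, when $N/p$ converges. As $N/p\to0$, its noiseless value on the $\ell_1$ ball agrees with our $\Va$. It does not give a lower bound for other estimators.

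On the computational side, \cite{cmw2020} proves that message passing is optimal among first-order methods with a fixed number of iterations when $N\asymp p$, and \cite{cm2022} gives barriers for convex penalties in that regime. For sparse binary signals, the statistical threshold is found in \cite{gz2022,rxz2019}, and evidence for a computational gap is given in \cite{gz2022,bandeira2022}. To our knowledge, neither formula in \eqref{intro:main} was known, even on the $\ell_1$ ball.

Several ideas in the proofs are borrowed. Priors with one nonzero entry per block and exponentially decaying amplitudes come from sparse superposition codes \cite{joseph2014}. Comparing entropy and likelihood for every group of coordinates is the multiple-access viewpoint of \cite{jin2011}. Geometrically decaying layers were used for noiseless lower bounds in \cite{doba2010}. The chi-square identity and the passage from relative entropy to estimation error in Lemma~\ref{lem:noise} follow \cite{rxz2019}. Averaging over unused columns in Lemma~\ref{lem:list} is a soft-covering device \cite{hou2013}. Gaussian conditioning for matrix--vector queries appears in \cite{simchowitz2018,cmw2020}. The quantity $\Va$ is a fixed-point version of the thresholding functional of \cite{edmunds1998}, which is also used in \cite{neykov2026sparse,neykov2026fast}. There are two main new steps. First, convexity lets a least favorable prior supply its own Gaussian noise at negligible cost. Second, $o(N)$ adaptive products can be simulated from one observation in a sequence model together with $o(N)$ bits of advice.

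Section~\ref{sec:regression} states the results and proves the upper bounds. Section~\ref{sec:minimax} proves the lower bounds, and Section~\ref{sec:discussion} lists limitations. The deterministic lemmas are proved in the appendix.

\subsection{Definitions and Notation}

We write $\|\cdot\|$ for the Euclidean norm and $P_{\cU}$ for the orthogonal projection onto a subspace $\cU$. For $S\subseteq[p]=\{1,\dots,p\}$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $X_S$ consists of the columns of $X$ in $S$. We put $G_s(x):=V_0(x)-V_s(x)=\sum_{j\le s}(x_j^*)^2$.

All statements concern an arbitrary sequence $(p,K,\sigma)$ indexed by $N$, with $K$ a symmetric convex body, $\sigma\ge0$, and
\begin{align}\label{regime}
L=\log(p/N)\to\infty,\qquad k=N/(2L)\to\infty.
\end{align}
Since the sequence is arbitrary, the $o(1)$ terms in the theorems are uniform in $K$ and $\sigma$. Note that $k=o(N)$. Inside proofs, $N$ is large, and constants may depend on parameters that have been fixed. Multiplying $K$ and $\sigma$ by a common factor only rescales the problem.

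\begin{definition}[Minimax risks]
A $Q$-query estimator receives $Y$, requests at most $Q$ products $Xv$ or $X\T u$, and returns a vector. Each request, and the output, may be any measurable function of $Y$, the earlier answers, and independent randomness. We set
\begin{align*}
\cM_Q:=\inf_{\widehat\beta}\sup_{\beta\in K}\EE\|\widehat\beta-\beta\|^2,
\end{align*}
where the infimum is over $Q$-query estimators and the expectation includes $X$. The same infimum over all estimators is $\cM$. Estimators may depend on $K$ and $\sigma$.
\end{definition}

\begin{definition}[Slow and flat vectors]
A vector is slow if it satisfies the inequalities in \eqref{def:stat}, and flat if it satisfies the inequality in \eqref{def:alg}. A sequence of vectors is nearly slow if $V_s(x)\ge(e^{-s/k}-o(1))V_0(x)$ uniformly in $s\le N$.
\end{definition}

Reducing the absolute values of coordinates preserves membership in $K$. So does multiplication by a doubly substochastic matrix, that is, a nonnegative matrix with row and column sums at most one. Indeed, such a matrix is an average of partial permutation matrices.

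We use Gaussian concentration and chi-square tail bounds freely. For $s\le N$, the singular values of a standard Gaussian $N\times s$ matrix lie within $\sqrt s+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{vershynin2010}. The number of subsets of $[p]$ of size at most $j$ is at most
\begin{align}\label{count}
(ep/j)^j=\exp\{jL+j\log(eN/j)\}.
\end{align}
We say that an event has high probability if its probability is $1-O(e^{-k})$. By a union bound, for any given $j\in[k,N]$, with high probability
\begin{align}\label{opnorm}
\max_{|S|\le j}\|X_S\|_{\rm op}\le C\sqrt{jL}.
\end{align}

\section{High-Dimensional Regression}\label{sec:regression}

\subsection{Main results}

\begin{theorem}[Exact minimax prediction error]\label{thm:stat}
In the model \eqref{model}, under \eqref{regime},
\begin{align*}
\sigma^2+\cM=(1+o(1))\Vs.
\end{align*}
\end{theorem}

\begin{theorem}[Exact prediction error with few products]\label{thm:alg}
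In the model \eqref{model}, under \eqref{regime},
\begin{align*}
\sigma^2+\cM_Q&\ge(1-o(1))\Va\qquad\text{if } Q=o(N),\\
\sigma^2+\cM_Q&\le(1+o(1))\Va\qquad\text{if } Q\ge3\log k.
\end{align*}
\end{theorem}

\begin{theorem}[The size of the gap]\label{thm:gap}
Assume \eqref{regime}.
\begin{enumerate}[(i)]
\item For every symmetric convex body,
\begin{align*}
(1-o(1))\Big(\sigma^2+\frac{\Va-\sigma^2}{4}\Big)\le\Vs\le\Va.
\end{align*}
\item Let $K=RB_q^p$ with $q\in[1,2]$ fixed, and put $r=Rk^{1/2-1/q}$. Then
\begin{align*}
\Vs=(1+o(1))\Big(\sigma^q+\frac q2\,r^q\Big)^{2/q},\qquad \Va=(1+o(1))\tau^2,
\end{align*}
where $\tau$ is the positive solution of $\tau^2=\sigma^2+r^q\tau^{2-q}$.
\end{enumerate}
\end{theorem}

Together these give $\cM_Q\le(4+o(1))\cM+o(\sigma^2)$ for $Q\ge3\log k$. On the $\ell_q$ ball with $\sigma=0$ and $3\log k\le Q=o(N)$, they give $\cM_Q/\cM\to(2/q)^{2/q}$. This limit equals $4$ at $q=1$.

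\subsection{On the two functionals}

We need two deterministic lemmas. They are proved in the appendix, as is Theorem~\ref{thm:gap}.

\begin{lemma}[Tails and clipping]\label{lem:tails}
\leavevmode
\begin{enumerate}[(i)]
\item For $\beta\in K$ and $s\ge0$, we have $V_s(\beta)\le\big(1+\frac{2k}{s+1}\big)\Va$.
\item Fix $c\ge1$. If $x\in K$ and $\|x\|_\infty\le c\sqrt{\Va/k}$, then $V_0(x)\le(c+o(1))\Va$.
\end{enumerate}
\end{lemma}

The next lemma makes the constraints in \eqref{def:stat} and \eqref{def:alg} strict. It also produces a vector whose entries decay at most polynomially.

\begin{lemma}[Regularization]\label{lem:regular}
For each $\eta\in(0,1/2)$ there is $\varepsilon\in(0,1/4)$ with the following property. Let $x\in K$ be a sequence that is flat or nearly slow, with $V_0(x)>0$. For large $N$ there is $a\in K$ with $a_1\ge\dots\ge a_p\ge0$ such that
\begin{align*}
V_0(a)\ge(1-2\eta)V_0(x),\qquad ka_1^2\le(1-\eta/2)V_0(a),\qquad a_{2i}\ge\varepsilon a_i\quad(i\le p/2).
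\end{align*}
If $x$ is nearly slow, then in addition
\begin{align*}
V_s(a)\ge e^{-(1-\eta/2)s/k}\,V_0(a)\qquad(s\le N).
\end{align*}
In particular, every nearly slow sequence in $K$ satisfies $V_0(x)\le(1+o(1))\Vs$.
\end{lemma}

\subsection{Upper bounds}

Both estimators end with a Euclidean projection onto $K$, which cannot increase the error. After the projection, the squared error is at most $4(1+2k)\Va$ by Lemma~\ref{lem:tails}(i). An event of probability $O(e^{-k})$ therefore contributes $o(\Va)$ to the risk, and this is $o(\Vs)$ by Theorem~\ref{thm:gap}(i). So it suffices to bound the error before projection with high probability, uniformly in $\beta\in K$.

\subsubsection{Penalized subset selection}

Let $\RSS_S$ be the residual sum of squares in the regression of $Y$ on $X_S$. Put $m=\lceil kL^{1/8}\rceil$ and $\eta=L^{-1/16}$, and choose
\begin{align}\label{select}
\widehat S\in\argmin_{|S|\le m}\ e^{(1+\eta)|S|/k}\,\RSS_S.
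\end{align}
Let $b$ be the least-squares fit supported on $\widehat S$. This is a criterion of extended BIC type \cite{chen2008}, and it uses neither $K$ nor $\sigma$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:stat}]
Fix $\beta\in K$. Let $H$ index its $n=\lceil kL^{1/2}\rceil$ largest entries in absolute value. Write
\begin{align*}
j(S)=|S\setminus H|,\qquad v_S=\sigma^2+\|\beta_{S^c}\|^2,\qquad r_S=Y-X\beta_S,\qquad \epsilon=L^{-1/8}.
\end{align*}
Then $r_S\sim N(0,v_SI_N)$ is independent of $X_S$, and $\RSS_S$ is the squared distance from $r_S$ to the column space of $X_S$. We claim that with high probability, for all $|S|\le m$,
\begin{align}
\|r_S\|^2&=(1+O(\epsilon))Nv_S,\label{ub:a}\\
\RSS_S&\ge e^{-j(S)/k-\epsilon}\|r_S\|^2,\label{ub:b}\\
\sigma_{\min}(X_S)&\ge\sqrt N/2\qquad\text{if }j(S)\le k/100.\label{ub:c}
\end{align}

For $S\subseteq H$, \eqref{ub:a} follows from a union bound over $2^n$ sets, since $n=o(N\epsilon^2)$. For general $S$, the set $H\setminus S$ has at least $n-m$ elements, so
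\begin{align}\label{ub:tail}
\|\beta_{S\setminus H}\|^2\le m(\beta_n^*)^2\le\frac{m}{n-m}\,v_S=O(L^{-3/8})\,v_S.
\end{align}
By \eqref{opnorm}, $\|r_S-r_{S\cap H}\|\le C\sqrt{mL}\,\|\beta_{S\setminus H}\|=O(\epsilon)\sqrt{Nv_S}$. This proves \eqref{ub:a}.

Inequality \eqref{ub:b} is trivial if $v_S=0$ or $S$ is empty. Otherwise, with $s=|S|$, the ratio $\RSS_S/\|r_S\|^2$ has the $\mathrm{Beta}(\frac{N-s}2,\frac s2)$ law. By the Chernoff bound, it is at most $t$ with probability at most $t^{(N-s)/2}(eN/s)^{s/2}$. Thus a given $S$ with $j(S)=j$ violates \eqref{ub:b} with probability at most
\begin{align*}
\exp\{-jL+m^2/k+m\log(eN/m)-N\epsilon/4\}.
\end{align*}
By \eqref{count}, there are at most $\exp\{n+jL+m\log(eN/m)\}$ such sets. The terms $jL$ cancel, and the other positive terms are $O(NL^{-1/2})=o(N\epsilon)$. Summing over $j\le m$ proves \eqref{ub:b}.

Finally, \eqref{ub:c} concerns at most $e^{N/200+o(N)}$ sets, and each fails with probability at most $e^{-N/8+o(N)}$. This proves the claim.

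Work on this event. If $v_{\widehat S}=0$, then $b=\beta$ almost surely, so assume $v_{\widehat S}>0$. Compare $\widehat S$ with $\widehat S\cap H$ in \eqref{select}. By \eqref{ub:a}, \eqref{ub:b} and \eqref{ub:tail}, we get $\eta\,j(\widehat S)/k=O(\epsilon)$. Hence $j(\widehat S)=o(k)$ and $\RSS_{\widehat S}=(1-o(1))\|r_{\widehat S}\|^2$. By \eqref{ub:c},
\begin{align*}
\|b-\beta_{\widehat S}\|^2\le\frac4N\big(\|r_{\widehat S}\|^2-\RSS_{\widehat S}\big)=o(v_{\widehat S}).
\end{align*}
Therefore $\sigma^2+\|b-\beta\|^2=(1+o(1))v_{\widehat S}$.

It remains to bound $v_{\widehat S}$. Since $\RSS_S\le\|r_S\|^2$, the definition of $\widehat S$ gives
\begin{align}\label{ub:oracle}
v_{\widehat S}\le(1+o(1))\,e^{(1+\eta)(|S|-|\widehat S|)/k}\,v_S\qquad\text{for all }|S|\le m.
\end{align}
If $|\widehat S|>m/2$, let $S$ index the $\lceil k\rceil$ largest entries of $\beta$. Lemma~\ref{lem:tails}(i) then gives $v_{\widehat S}=o(\Va)=o(\Vs)$. If $|\widehat S|\le m/2$, put $x=\beta_{\widehat S^c}\in K$, and let $S$ be $\widehat S$ together with the $s\le m/2$ largest entries of $x$. Then \eqref{ub:oracle} reads
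\begin{align*}
V_s(x)\ge(1-o(1))e^{-(1+\eta)s/k}V_0(x).
\end{align*}
As $\eta\to0$ and $m/k\to\infty$, the vector $x$ is nearly slow, with a deterministic error term that does not depend on $\beta$. Lemma~\ref{lem:regular} gives $v_{\widehat S}=V_0(x)\le(1+o(1))\Vs$.
\end{proof}

\subsubsection{Iterative thresholding}

Let $\ST_\lambda$ denote coordinatewise soft thresholding at level $\lambda$. The second estimator runs a bounded number of soft-thresholding steps from a rough starting point. These steps are those of \cite{dmm2009} without the Onsager correction.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:alg}]
Fix $\eta\in(0,1/10)$. We split the rows into a first group of $N_1=\lfloor\eta N\rfloor$ and a second group of $N_2=N-N_1$. A product with either submatrix costs one query.

\emph{Starting point.} Let $s=\lfloor c\eta k\rfloor$ for a small absolute constant $c$. With high probability, the first submatrix divided by $\sqrt{N_1}$ has restricted isometry constant $\delta_{3s}\le1/4$ \cite[Theorem 9.2]{foucart2013}. For such a matrix $A$, and data $Ax+e$ with $x$ being $s$-sparse, $t$ steps of iterative hard thresholding from zero have error at most $2^{-t}\|x\|+5\|e\|$ \cite[Theorem 6.18]{foucart2013}. We take for $x$ the $s$ largest entries of $\beta$, so that $\|e\|^2\le2V_s(\beta)$ with high probability. By Lemma~\ref{lem:tails}(i), $\lceil\log k\rceil$ steps produce $b^0$ with
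\begin{align*}
\sigma^2+\|b^0-\beta\|^2\le u_0\Va,
\end{align*}
where $u_0\ge1$ depends only on $\eta$. Condition on such a $b^0$. From now on $X,Y,\xi$ refer to the second group.

\emph{Iteration.} Put $\lambda_*=\sqrt{\Va/k}$ and define
\begin{align*}
\lambda_t=(1+5\eta)\sqrt{u_t}\,\lambda_*,\qquad u_{t+1}=(1+6\eta)\sqrt{u_t},\qquad
b^{t+1}=\ST_{\lambda_t}\Big(b^t+\frac{X\T(Y-Xb^t)}{N_2}\Big).
\end{align*}
Stop at a time $t_0=t_0(\eta)$ for which $u_{t_0}\le(1+7\eta)^2$. In total we use $2\lceil\log k\rceil+2t_0\le3\log k$ products.

We compare $b^t$ with the nonrandom vectors $\bar b^0=b^0$ and $\bar b^{t+1}=\ST_{\lambda_t}(\beta)$. The vector $\beta-\bar b^{t+1}$ lies in $K$ and has entries bounded by $\lambda_t$. So Lemma~\ref{lem:tails}(ii) gives
\begin{align}\label{ub:state}
\tau_t^2:=\sigma^2+\|\beta-\bar b^t\|^2\le u_t\Va\qquad(t\le t_0).
\end{align}
Let $H=\{j:|\beta_j|>\eta\lambda_*\}$. By Lemma~\ref{lem:tails}(i), $|H|=O(k)$. Put $m=|H|+\lceil k\rceil$. We show by induction that, with high probability, $\Delta_t=b^t-\bar b^t$ is $m$-sparse and $\|\Delta_t\|=o(\sqrt{\Va})$. This is clear for $t=0$.

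Let $h=\beta-\bar b^t$ and $r=Xh+\sigma\xi$. If $\tau_t>0$, Gaussian conditioning gives
\begin{align*}
X\T r=\frac{\|r\|^2}{\tau_t^2}\,h+\|r\|\big(I-hh\T/\tau_t^2\big)^{1/2}g,
\end{align*}
with $g\sim N(0,I_p)$ independent of $r$. With high probability, $\|r\|^2=(1+o(1))N_2\tau_t^2$, and the following three quantities are $O(\sqrt k)$: the component of $g$ along $h$, the norm $\|g_H\|$, and the distance from $g$ to the cube $[-\sqrt{2L},\sqrt{2L}]^p$. For the last one we use Gaussian concentration and
\begin{align*}
p\,\EE\big(|g_1|-\sqrt{2L}\big)_+^2\le Cpe^{-L}/L=O(k).
\end{align*}
Since $k=o(N)$, we obtain $\bar b^t+X\T r/N_2=z+w$, where $\|w\|=o(\sqrt{\Va})$, $z_H=\beta_H$, and
\begin{align*}
|z_j|\le\eta\lambda_*+(1+o(1))\frac{\tau_t}{\sqrt{(1-\eta)k}}\le(1-\eta)\lambda_t\qquad(j\notin H).
\end{align*}
If $\tau_t=0$, the same holds with $z=\beta$ and $w=0$. In both cases $\ST_{\lambda_t}(z)=\bar b^{t+1}$.

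Now $b^{t+1}=\ST_{\lambda_t}(z+w')$, where $w'=w+(I-X\T X/N_2)\Delta_t$. By \eqref{opnorm} and the induction hypothesis, any $m$ coordinates of $w'$ have Euclidean norm $o(\sqrt{\Va})$. In particular, fewer than $\lceil k\rceil$ coordinates of $w'$ exceed $\eta\lambda_t$ in absolute value. The vector $\Delta_{t+1}$ vanishes outside these coordinates and $H$, and $|(\Delta_{t+1})_j|\le|w'_j|$ for every $j$. This completes the induction.

By \eqref{ub:state}, $\sigma^2+\|b^{t_0}-\beta\|^2\le((1+7\eta)^2+o(1))\Va$ with high probability. Since $\eta$ is arbitrary, the bound follows.
\end{proof}

\section{Minimax Optimality}\label{sec:minimax}

Both lower bounds use the same construction of a prior. We show that its small coordinates act as Gaussian noise, and then that its large coordinates cannot be located.

\subsection{The prior}

Fix $\eta\in(0,1/2)$. Let $x$ attain $\Vs$ (the slow case) or $\Va$ (the flat case). Both maxima are positive, because $K$ contains a nonzero constant vector. Let $a$ and $\varepsilon$ be given by Lemma~\ref{lem:regular}. Put
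\begin{align*}
n=\lceil256k/\varepsilon^2\rceil,\qquad n_1=\lceil Ne^{L/4}\rceil,\qquad M=\Big\lfloor\frac p{Ln}\Big\rfloor,\qquad M_1=\Big\lfloor\frac p{Ln_1}\Big\rfloor.
\end{align*}
Then $n=O(k)=o(N)$ and $\log M=L+O(1)$. Choose disjoint subsets of $[p]$ as follows: blocks $1,\dots,n$ of size $M$, blocks $n+1,\dots,n_1$ of size $M_1$, and $\lfloor p(1-2/L)/2\rfloor$ pairs. Define $\beta$ by independent choices on these sets.
\begin{itemize}
\item In block $i$, one uniformly chosen coordinate $J_i$ equals $a_i$.
\item Pair $j$ equals $\frac{\sqrt2\,a_{n_1+2j}}{1+1/L}(\cos\varphi_j,\sin\varphi_j)$. Here $\varphi_j$ is uniform on the set of angles for which $|\cos\varphi|$ and $|\sin\varphi|$ are both at most $(1+1/L)/\sqrt2$.
\end{itemize}
All other coordinates vanish. After a permutation, the entries of $\beta$ are bounded in absolute value by those of $a$, so $\beta\in K$.

The norm of $\beta$ is not random. In passing from $\|a\|^2$ to $\|\beta\|^2$ we lose at most a factor $(1+1/L)^2$, the entry $a_{n_1+1}$, and the smallest $O(p/L)$ entries. Thus $\sigma^2+\|\beta\|^2=(1-o(1))V_0(a)$. We rescale the problem so that
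\begin{align*}
\sigma^2+\|\beta\|^2=1.
\end{align*}
With $\gamma=\eta/4$, Lemma~\ref{lem:regular} gives
\begin{align}
ka_1^2&\le1-\gamma&&\text{in both cases},\label{lb:flat}\\
1-\sum_{i\le s}a_i^2&\ge e^{-(1-\gamma)s/k}\quad(s\le n)&&\text{in the slow case}.\label{lb:slow}
\end{align}
For \eqref{lb:slow} we used that $n/k$ is bounded, so the smaller margin absorbs the factor $1+o(1)$.

Write $\beta=\theta+z$, where $\theta=\sum_{i\le n}a_ie_{J_i}$, and put $\nu^2=\sigma^2+\|z\|^2=1-\|\theta\|^2$. Then
\begin{align}\label{lb:floor}
\nu\ge\nu_0
\end{align}
for a constant $\nu_0=\nu_0(\eta)>0$. Indeed, if $\nu^2\le1/2$, then $\sum_{k/4<i\le n}a_i^2\ge1/4$ by \eqref{lb:flat}, so $a^2_{\lfloor k/4\rfloor+1}\ge1/(4n)$. A bounded number of applications of $a_{2i}\ge\varepsilon a_i$ gives $a_{2n}^2\ge c/n$. Hence $\|z\|^2\ge na_{2n}^2\ge c$.

\subsection{Small coordinates act as noise}

Let $D_m$ be the relative entropy of the law of $m$ samples $(X_i,\langle X_i,z\rangle+\sigma\xi_i)$, with $z$ drawn once from the prior, with respect to the law under which the responses are i.i.d.\ $N(0,\nu^2)$ and independent of the covariates.

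\begin{lemma}\label{lem:noise}
We have $D_N\le D_{2N}=o(N)$. Moreover, $\widehat z=\EE[z\mid X,Xz+\sigma\xi]$ satisfies $\EE\|\widehat z\|^2=o(1)$.
\end{lemma}

\begin{proof}
Let $z'$ be an independent copy of $z$. For $n\le i\le n_1$, let $z^{(i)}$ be the part of $z$ on the pairs and on the blocks after block $i$. Put
\begin{align*}
E_i=\|z^{(i)}\|^2,\qquad A_i=\min\big\{1,\ 1-\langle z^{(i)},z'^{(i)}\rangle/E_i\big\}.
\end{align*}
Suppose first that $\sigma>0$. By Mehler's formula, the likelihood ratio of one sample $(x,y)$ given $z$ is
\begin{align*}
\sum_{l\ge0}(\|z\|/\nu)^l\,h_l(y/\nu)\,h_l(\langle x,z\rangle/\|z\|),
\end{align*}
where the $h_l$ are the orthonormal Hermite polynomials. The ratios for $z$ and $z'$ therefore have inner product $(1-\langle z,z'\rangle/\nu^2)^{-1}$. Relative entropy is at most the logarithm of the second moment of the likelihood ratio, so
\begin{align}\label{lb:chi}
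D_{2N}\le\log\EE\big(1-\langle z,z'\rangle/\nu^2\big)^{-2N}\le\log\EE A_n^{-2N}.
\end{align}
The right side depends only on the law of $z$. Letting $\sigma\downarrow0$ with this law fixed, lower semicontinuity of relative entropy extends the bound to $\sigma=0$.

For $n<i\le n_1$, at least $i/4$ of the blocks and pairs in $z^{(i)}$ have squared norm at least $a_{2i}^2$. Hence
\begin{align}\label{lb:hazard}
a_i^2\le\frac{4E_i}{\varepsilon^2i},
\end{align}
and $w_i:=a_i^2/E_{i-1}\le1/(64k)$. Let $\chi_i$ be the indicator that $z$ and $z'$ choose the same coordinate in block $i$. Then
\begin{align*}
A_{i-1}\ge w_i(1-\chi_i)+(1-w_i)A_i\ge(1-w_i\chi_i)A_i.
\end{align*}
Also $\EE(1-w_i\chi_i)^{-2N}\le1+e^{4Nw_i}/M_1\le1+e^{L/8}/M_1$. Since $n_1/M_1=O(NLe^{-L/2})$, independence gives
\begin{align}\label{lb:blocks}
\EE A_n^{-2N}\le e^{o(N)}\,\EE A_{n_1}^{-2N}.
\end{align}

Next, $A_{n_1}=\min\{1,A\}$, where $A=\sum_j\pi_j(1-c_j)$ and $c_j=\cos(\varphi_j-\varphi_j')$. The weights $\pi_j$ sum to one, and $\pi_j\le8/(\varepsilon^2n_1)$ by \eqref{lb:hazard}. The $c_j$ are independent and symmetric, so Hoeffding's inequality gives
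\begin{align*}
\PP(A\le1-1/L)\le e^{-cn_1/L^2}.
\end{align*}
The angles have densities bounded by $CL$, so $\EE(1-c_j)^{-1/4}\le CL$. Since $16N\pi_j\le1$, the weighted AM--GM inequality and Jensen's inequality give
\begin{align*}
\EE A^{-4N}\le\prod_j\EE(1-c_j)^{-4N\pi_j}\le(CL)^{16N}.
\end{align*}
By Cauchy--Schwarz,
\begin{align*}
\EE A_{n_1}^{-2N}\le(1-1/L)^{-2N}+(CL)^{8N}e^{-cn_1/(2L^2)}=e^{o(N)}.
\end{align*}
With \eqref{lb:chi} and \eqref{lb:blocks}, this proves the first claim.

By the chain rule, $D_{m+1}-D_m$ is the expected relative entropy of the law of a new sample given $m$ earlier ones. Exchangeability and convexity show that these increments are nondecreasing. Hence $D_{N+1}-D_N\le D_{2N}/N=o(1)$. Given the first $N$ samples, the function $f(x,y)=y\langle x,\widehat z\rangle/(2\nu^2)$ of the new sample has mean $\|\widehat z\|^2/(2\nu^2)$. Under the reference law,
\begin{align*}
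\log\EE e^f=-\tfrac12\log\Big(1-\frac{\|\widehat z\|^2}{4\nu^2}\Big)\le\frac{\|\widehat z\|^2}{4\nu^2}.
\end{align*}
The variational formula for relative entropy yields $\EE\|\widehat z\|^2\le4\nu^2(D_{N+1}-D_N)=o(1)$.
\end{proof}

Lemma~\ref{lem:noise} leads us to the \emph{reduced model}
\begin{align}\label{reduced}
Y=X\theta+\nu\xi.
\end{align}
The law of $(\theta,X,Y)$ in the true model has relative entropy at most $D_N$ with respect to its law in \eqref{reduced}. So for fixed $c>0$, an event of probability at most $e^{-cN}$ in the reduced model has probability at most
\begin{align}\label{transfer}
\frac{D_N+\log2}{cN}=o(1)
\end{align}
in the true model. For this reason the next two lemmas give exponential bounds.

\subsection{Large coordinates cannot be located}

\begin{lemma}\label{lem:list}
Let the observation $\cO$ be one of the following.
\begin{enumerate}[(a)]
\item $\cO=\sqrt\lambda\,\theta+g$, where $g\sim N(0,I_p)$ and $0\le\lambda\le(1+\gamma/2)N$.
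\item $\cO=(X,Y)$ in the reduced model, in the slow case.
\end{enumerate}
For every $\delta>0$ there is $c=c(\eta,\delta)>0$ such that, for large $N$, every possibly randomized function $v$ of $\cO$ with $\|v\|\le1$ satisfies
\begin{align*}
\PP(\langle v,\theta\rangle\ge\delta)\le e^{-cN}.
\end{align*}
\end{lemma}

\begin{proof}
We may condition on the randomization and assume $\delta\le1$. Call a coordinate $j$ heavy if $|v_j|\ge\delta/(2\sqrt n)$. There are at most $4n/\delta^2$ heavy coordinates, and the others contribute at most $\delta/2$ to $\langle v,\theta\rangle$. Suppose $\langle v,\theta\rangle\ge\delta$, and let $I=\{i\le n:J_i\text{ is heavy}\}$. Then $\sum_{i\in I}a_i^2\ge\delta^2/4$, so \eqref{lb:flat} gives
\begin{align}\label{lb:size}
|I|L\ge\delta^2N/8.
\end{align}
There are $2^n=e^{o(N)}$ subsets of $[n]$. It is therefore enough to fix $I$ satisfying \eqref{lb:size} and to bound the probability that $J_i$ is heavy for all $i\in I$.

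Let $Z$ be the density of the law of $(J_I,\cO)$ with respect to a reference law under which $J_I$ is uniform and independent of $\cO$. If block $i$ has $l_i$ heavy coordinates, then $\prod_{i\in I}l_i\le e^{\sum l_i}\le e^{4n/\delta^2}$. Hence, with $t=e^{(1-\gamma/4)|I|L}$,
\begin{align*}
\PP(J_i\text{ is heavy for all }i\in I)\le\PP(Z>t)+t\,e^{4n/\delta^2}M^{-|I|}.
\end{align*}
The last term is at most $\exp\{-\gamma|I|L/4+O(n)\}$, which is exponentially small in $N$. It remains to bound $\PP(Z>t)$.

In case (a), let the reference law have pure noise on the blocks in $I$ and the true law elsewhere. Under the true law, $\log Z\sim N(\mu,2\mu)$ with
\begin{align*}
\mu=\frac\lambda2\sum_{i\in I}a_i^2\le(1-\gamma/2)|I|L.
\end{align*}
Thus $\PP(Z>t)\le e^{-\gamma^2|I|L/64}$.

In case (b), let $X$ and $Y$ be independent and standard Gaussian under the reference law. Write $\phi_u$ for the density of $N(0,uI_N)$. Then $Z$ is the average of $\phi_{\nu^2}(Y-X\theta')/\phi_1(Y)$ over all $\theta'=\sum_i a_ie_{J_i'}$ with $J'_I=J_I$. Let $\mathcal G$ be generated by $J$, by $\xi$, and by the columns of $X$ indexed by $J_1,\dots,J_n$. The other columns are standard Gaussian given $\mathcal G$. So if $J'$ agrees with $J$ exactly on $S\supseteq I$, the corresponding term has conditional mean
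\begin{align*}
\Lambda_S=\frac{\phi_{u_S}(Y-X\theta^S)}{\phi_1(Y)},\qquad \theta^S=\sum_{i\in S}a_ie_{J_i},\qquad u_S=1-\sum_{i\in S}a_i^2.
\end{align*}
For each $S\subseteq[n]$, including the empty set, $\|Y-X\theta^S\|^2/u_S$ is $\chi^2_N$. Put $\rho=\gamma\delta^2/32$. Outside a $\mathcal G$-measurable event of probability $2^{n+1}e^{-c\rho^2N}$, all these variables are within $\rho N$ of $N$. Then \eqref{lb:slow} gives
\begin{align*}
\log\Lambda_S\le\frac N2\log\frac1{u_S}+\rho N\le(1-\gamma)|S|L+\rho N.
\end{align*}
Since $M\ge e^{(1-\gamma)L}$, it follows that
\begin{align*}
\EE[Z\mid\mathcal G]\le\sum_{S\supseteq I}M^{|I|-|S|}\Lambda_S\le2^ne^{(1-\gamma)|I|L+\rho N}.
\end{align*}
By \eqref{lb:size}, $\rho N\le\gamma|I|L/4$. Markov's inequality now gives
\begin{align*}
\PP(Z>t)\le2^{n+1}e^{-c\rho^2N}+2^ne^{-\gamma|I|L/2},
\end{align*}
which is exponentially small in $N$.
\end{proof}

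\subsection{From matrix--vector products to a sequence model}

The next lemma uses only that $\|\theta\|$ is constant, together with \eqref{lb:floor} and Lemma~\ref{lem:list}(a).

\begin{lemma}\label{lem:query}
Let $Q=o(N)$. For every $\delta>0$ there is $c>0$ such that, for large $N$, every $Q$-query estimator $v$ with $\|v\|\le1$ satisfies $\PP(\langle v,\theta\rangle\ge\delta)\le e^{-cN}$ in the reduced model.
\end{lemma}

\begin{proof}
We may assume that the estimator is deterministic. We may also decrease $\delta$, so assume that $\delta\le1/2$ and
\begin{align}\label{q:delta}
(1+\delta)\Big(1+\frac{\delta^2}{(1-\delta^2)^2}\Big)\le1+\gamma/2.
\end{align}

\emph{Step 1: a normal form.} We arrange the queries in rounds, which build subspaces $\cU_t\subseteq\RR^N$ and $\cV_t\subseteq\RR^p$. In round $0$, put $u_0=Y/\|Y\|$ and $\cV_0=\{0\}$. Each later round has one of two types.
\begin{itemize}
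\item In a left round, the estimator chooses a unit vector $u_t\perp\cU_{t-1}$. We put $\cV_t=\cV_{t-1}$ and $v_t=0$.
\item In a right round, it chooses a unit vector $v_t\perp\cV_{t-1}$ and receives $\zeta_t=P_{\cU_{t-1}^\perp}Xv_t$. We put $\cV_t=\cV_{t-1}+\RR v_t$ and $u_t=\zeta_t/\|\zeta_t\|$.
\end{itemize}
In every round it then receives $P_{\cV_t^\perp}X\T u_t$, and we put $\cU_t=\operatorname{span}(u_0,\dots,u_t)$.

By induction, $X\cV_t\subseteq\cU_t$ and the matrix $P_{\cU_t}X$ is known after round $t$. Indeed, the missing component $P_{\cV_t}X\T u_t$ equals $\|\zeta_t\|v_t$ in a right round and zero otherwise. So one round suffices to answer any one query. We add a last right round that places the output in $\cV_d$, where $d=Q+1$. It is enough to bound $\PP(\|P_{\cV_d}\theta\|\ge\delta)$.

\emph{Step 2: the law of the answers.} Put
\begin{align*}
b_t=\langle\theta,v_t\rangle,\qquad\theta_t=P_{\cV_t^\perp}\theta,\qquad\tau_t^2=\nu^2+\|\theta_t\|^2=1-\|P_{\cV_t}\theta\|^2,\qquad\Sigma_t=P_{\cV_t^\perp}-\frac{\theta_t\theta_t\T}{\tau_t^2}.
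\end{align*}
We claim that, given $\theta$ and the history through round $t$, the rows of $P_{\cU_t^\perp}XP_{\cV_t^\perp}$ in an orthonormal basis of $\cU_t^\perp$ are i.i.d.\ $N(0,\Sigma_t)$.

The vector $Y$ is standard Gaussian and independent of $\theta$. Given $(\theta,Y)$, the rows of $X$ are independent with laws $N(Y_i\theta,\Sigma_0)$. Rotating the rows shows that $X\T u_0\sim N(\|Y\|\theta,\Sigma_0)$ and proves the claim for $t=0$. A left round reveals one of the remaining rows and leaves the law of the others unchanged.

A right round first reveals the $v_t$-coordinate of every remaining row. This coordinate has variance $1-b_t^2/\tau_{t-1}^2$. Given that it equals $\alpha$, the rest of the row has law $N(-\alpha b_t\theta_t/\tau_t^2,\Sigma_t)$, by Gaussian conditioning and $\tau_{t-1}^2=\tau_t^2+b_t^2$. In a basis that starts with $u_t$, the first row has $\alpha=\|\zeta_t\|$ and all others have $\alpha=0$. This proves the claim.

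Put $c_0=\|Y\|$ and $f_0=0$. In left rounds put $c_t=f_t=0$, and in right rounds put
\begin{align*}
c_t=-\|\zeta_t\|\,b_t/\tau_t^2,\qquad f_t=\sqrt N\,b_t^2/\tau_{t-1}^2.
\end{align*}
Using fresh standard Gaussian vectors $g_t'$, define
\begin{align*}
g_t=P_{\cV_t^\perp}X\T u_t+P_{\cV_t}(c_t\theta+g_t').
\end{align*}
Everything the estimator sees is a function of the record $(Y,g_0,\zeta_1,g_1,\dots)$, in which $\zeta_t$ is omitted in left rounds. Given $\theta$ and the preceding part of the record,
\begin{align}\label{q:true}
\zeta_t\sim N\big(0,(1-f_t/\sqrt N)P_{\cU_{t-1}^\perp}\big),\qquad g_t\sim N\big(c_t\theta,\ I-\theta_t\theta_t\T/\tau_t^2\big).
\end{align}

\emph{Step 3: the advice.} Outside an event of probability $(d+1)e^{-c\delta^2N}$, we have $\|Y\|^2\le(1+\delta)N$ and $\|\zeta_t\|^2\le(1+\delta)N$ for all $t$. Suppose that this holds and that $\|P_{\cV_d}\theta\|\ge\delta$. Let $T$ be the last round with $\|P_{\cV_T}\theta\|<\delta$. Then $\sum_{t\le T}b_t^2<\delta^2$, and \eqref{q:delta} gives
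\begin{align}\label{q:budget}
\sum_{t\le T}c_t^2\le(1+\gamma/2)N,\qquad\sum_{t\le T}f_t\le\sqrt N/2.
\end{align}
Round $c_t$ and $f_t$, for $t\le T$, toward zero to integers $\bar c_t$ and $\bar f_t$. These still satisfy \eqref{q:budget}. In a fixed $1/2$-net of the unit ball of $\RR^d$, of size at most $5^d$, there is also a point $w$ with
\begin{align}\label{q:event}
\Big\langle\sum_{t=1}^{T+1}w_tv_t,\ \theta\Big\rangle\ge\delta/2.
\end{align}
The vector $v_{T+1}$ is determined by the record through round $T$.

Call $(T,\bar c,\bar f,w)$ the advice. The integer vector $(\bar c,\bar f)$ has dimension $O(d)$ and $\ell_1$ norm $O(\sqrt{Nd})$. There are at most $2^{2D+l}$ integer vectors of dimension $D$ and $\ell_1$ norm at most $l$. Since $d=o(N)$, the advice takes $e^{o(N)}$ values.

\emph{Step 4: change of measure.} Fix one value of the advice. Define a law $\PP^0$ for $\theta$ and the record through round $T$ by keeping the laws of $\theta$ and $Y$ and replacing \eqref{q:true} with
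\begin{align}\label{q:ref}
\zeta_t\sim N\big(0,(1-\bar f_t/\sqrt N)P_{\cU_{t-1}^\perp}\big),\qquad g_t\sim N(\bar c_t\theta,I).
\end{align}
Under $\PP^0$, the record is a function of $(g_0,\dots,g_T)$ and of independent randomness, and $\sum_t\bar c_tg_t$ is sufficient for $\theta$. So the record can be generated from the observation in Lemma~\ref{lem:list}(a), with $\lambda=\sum_t\bar c_t^2$. Hence the event \eqref{q:event} has $\PP^0$-probability at most $e^{-c_1N}$, where $c_1>0$ does not depend on the advice.

The density of the true law with respect to $\PP^0$ is the product of at most $2d$ conditional densities of \eqref{q:true} with respect to \eqref{q:ref}. Multiply each factor by the indicator that its parameter, $f_t$ or $c_t$, rounds to the prescribed integer. This indicator is determined by $\theta$ and the preceding record. For $0\prec\Sigma\prec2I$, the density of $N(\mu,\Sigma)$ with respect to $N(0,I)$ has second moment
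\begin{align*}
\det\big(\Sigma(2I-\Sigma)\big)^{-1/2}\exp\big\{\mu\T(2I-\Sigma)^{-1}\mu\big\}.
\end{align*}
For $g_t$, the means differ by at most one in norm. The covariance has one eigenvalue $\nu^2/\tau_t^2\in[\nu_0^2,1]$, and the others equal one. So the conditional second moment is at most $e/\nu_0$. For $\zeta_t$, the ratio of the variances is within $2/\sqrt N$ of one, so the conditional second moment is at most $(1-4/N)^{-N/2}=O(1)$.

The product of the modified factors therefore has second moment at most $C^{d}=e^{o(N)}$ under $\PP^0$. By Cauchy--Schwarz, the true probability that the parameters round to the prescribed values and \eqref{q:event} holds is at most $e^{-c_1N/2+o(N)}$. Summing over the advice completes the proof.
\end{proof}

\subsection{Completing the lower bounds}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:stat} and~\ref{thm:alg}]
Let $\widehat\beta$ be any estimator in the slow case, and any $Q$-query estimator with $Q=o(N)$ in the flat case. The prior is supported in the unit ball, so after a projection we may assume $\|\widehat\beta\|\le1$.

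Fix $\delta>0$. By Lemma~\ref{lem:list}(b) or Lemma~\ref{lem:query}, the event $\{\langle\widehat\beta,\theta\rangle\ge\delta\}$ has probability at most $e^{-cN}$ in the reduced model. By \eqref{transfer}, it has probability $o(1)$ in the true model. Hence $\EE\langle\widehat\beta,\theta\rangle\le o(1)$.

Since $\theta$ is independent of $(X,z,\xi)$, Lemma~\ref{lem:noise} gives $\EE\langle\widehat\beta,z\rangle=\EE\langle\widehat\beta,\widehat z\rangle=o(1)$. Therefore, uniformly over the estimators considered,
\begin{align*}
\sigma^2+\EE\|\widehat\beta-\beta\|^2\ge\sigma^2+\|\beta\|^2-2\EE\langle\widehat\beta,\theta+z\rangle\ge1-o(1).
\end{align*}
In the original scale, the right side is $(1-o(1))V_0(a)\ge(1-2\eta-o(1))V_0(x)$. Here $V_0(x)$ equals $\Vs$ in the slow case and $\Va$ in the flat case. The maximum risk is at least the average risk under the prior, and $\eta$ is arbitrary. This proves both bounds.
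\end{proof}

\section{Discussion}\label{sec:discussion}

Over a symmetric convex body, the minimax prediction error is set by the largest slow vector, and the error achievable with $o(N)$ matrix--vector products by the largest flat vector. Convexity turns any flat vector into a nearly slow one that keeps about a quarter of its squared norm. This is why the gap never exceeds four asymptotically.

The results have three limitations. First, the error terms are small relative to $\sigma^2+\cM$. When $\cM=o(\sigma^2)$, they do not identify the leading term of $\cM$. Second, the design is isotropic and Gaussian, which is narrower than the sub-Gaussian setting of \cite{neykov2026sparse}. Third, Theorem~\ref{thm:alg} restricts access to $X$ and not running time. A polynomial-time algorithm can read the whole matrix, while the search in \eqref{select} is exhaustive. We do not know whether a polynomial-time estimator can beat $\Va$ on the $\ell_1$ ball. The behavior of $\cM_Q$ when $Q/N$ converges to a number in $(0,1)$ also remains open.

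\newpage
\appendix

\section{Supplemental Proofs}

The proofs rest on one construction, which spreads the large entries of a vector over more coordinates.

\begin{lemma}[Stretching]\label{lem:stretch}
Let $x\in K$ with $x_1\ge\dots\ge x_p\ge0$. Let $l_1,\dots,l_m\ge1$ be real numbers such that $x_i/l_i$ is nonincreasing and $\Lambda:=\lceil\sum_il_i\rceil\le p$. Let $f$ be the function on $[0,\infty)$ that equals $x_i/l_i$ on consecutive intervals of lengths $l_i$, and zero afterwards. Let $x'\in\RR^p$ list the numbers $\int_{j-1}^jf$ for $j\le\Lambda$, followed by as many of $x_{m+1},x_{m+2},\dots$ as fit. Then $x'\in K$, and
\begin{align*}
0\le V_m(x)+\int_0^\infty f^2-V_0(x')&\le f(0)^2+\frac\Lambda p\|x\|^2,\\
G_s(x')&\le\int_0^sf^2+\sum_{m<i\le m+s}x_i^2.
\end{align*}
\end{lemma}

\begin{proof}
The coefficient of $x_i$ in $\int_{j-1}^jf$ is the length of the intersection of $[j-1,j]$ with the $i$th interval, divided by $l_i$. So the map $x\mapsto x'$ is doubly substochastic, and $x'\in K$. By monotonicity of $f$ and Jensen's inequality,
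\begin{align*}
\int_j^{j+1}f^2\le\Big(\int_{j-1}^jf\Big)^2\le\int_{j-1}^jf^2.
\end{align*}
The omitted entries are among the $\Lambda$ smallest entries of $x$, so their squares sum to at most $\Lambda\|x\|^2/p$. Both displays follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
(i) Let $k'=\lceil k\rceil$ and $\mu=\sum_{j\le k'}\beta_j^*$. Clipping $\beta$ at level $\beta_{k'}^*$ gives a flat vector in $K$, so $V_{k'}(\beta)\le\Va$. The vector with $k'$ entries equal to $\mu/k'$ is also flat and lies in $K$, so $\mu^2\le k'\Va$. For $s<k'$,
\begin{align*}
\sum_{s<j\le k'}(\beta_j^*)^2\le\beta^*_{s+1}\mu\le\frac{\mu^2}{s+1}\le\frac{2k}{s+1}\Va.
\end{align*}

(ii) Let $\lambda_*=\sqrt{\Va/k}$. Every $y\in K$ with $\|y\|_\infty\le\lambda_*$ has $V_0(y)\le\Va$, since otherwise $y$ would be flat and would contradict \eqref{def:alg}. Taking $y=x/c$ gives $\|x\|^2\le c^2\Va$. Assume $x=x^*$, and stretch the entries $x_i>\lambda_*$ with $l_i=x_i/\lambda_*$. Then $\sum_il_i\le\|x\|^2/\lambda_*^2\le c^2k$, and $\int f^2=\lambda_*\sum_{i\le m}x_i\ge G_m(x)/c$. Since $\|x'\|_\infty\le\lambda_*$, Lemma~\ref{lem:stretch} gives
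\begin{align*}
\Va\ge V_0(x')\ge V_0(x)/c-O(1/k+k/p)\Va,
\end{align*}
which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Assume $x=x^*$ and $V_0(x)=1$. If $x$ is flat, then $x_1^2\le1/k$. If $x$ is nearly slow, then
\begin{align}\label{app:G}
G_s(x)\le1-e^{-s/k}+o(1)\qquad(s\le N).
\end{align}
In that case, taking for $s$ the number of entries with $x_i^2>1/k$ shows that $\sum_i(x_i^2-1/k)_+=o(1)$. We then clip $x$ at $k^{-1/2}$, which preserves \eqref{app:G}. So in both cases we may assume $x_1^2\le1/k$ and $1-o(1)\le V_0(x)\le1$.

Put $\vartheta=1-\eta$ and $\vartheta'=1-\eta/2$, and write $u=s/k$. Apply Lemma~\ref{lem:stretch} with $m=N$ and $l_i=1/\vartheta$, and sort the resulting vector $x'$. Since $x_i^2\le1/N=o(1/k)$ for $i>N$,
\begin{align*}
\vartheta-o(1)\le V_0(x')\le1,\qquad\|x'\|_\infty^2\le\vartheta^2/k.
\end{align*}
In the nearly slow case we also have, uniformly for bounded $u$,
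\begin{align}\label{app:ratio}
\frac{G_s(x')}{V_0(x')}\le(1+o(1))\min\big\{\vartheta u,\ 1-e^{-\vartheta u}+o(1)\big\}\le(1+o(1))(1-e^{-\vartheta u}).
\end{align}
For the last step, use the first term of the minimum when $u$ is near zero and the second term otherwise.

Let $(Dy)_i=y_{\lceil i/2\rceil}$, so that $D/2$ is doubly substochastic. For small $\varepsilon>0$ define
\begin{align*}
a=(1-2\varepsilon)\sum_{j\ge0}\varepsilon^jD^jx'=(1-2\varepsilon)x'+\varepsilon Da.
\end{align*}
This is a nonincreasing vector with $a_{2i}\ge\varepsilon a_i$. It is a doubly substochastic image of $x'$, so $a\in K$, and for every $s$,
\begin{align}\label{app:compare}
G_s(a)\le G_s(x'),\qquad V_0(a)\le V_0(x'),\qquad V_s(a)\ge(1-2\varepsilon)^2V_s(x').
\end{align}
If $\varepsilon$ is small in terms of $\eta$, this gives $V_0(a)\ge1-2\eta$ and $ka_1^2\le\vartheta'V_0(a)$.

It remains to show $V_s(a)\ge e^{-\vartheta'u}V_0(a)$ in the nearly slow case. On $0<u\le1$, the ratio $(1-e^{-\vartheta u})/(1-e^{-\vartheta'u})$ is bounded by a constant less than one. For small $\varepsilon$, \eqref{app:ratio} and \eqref{app:compare} therefore give $G_s(a)/V_0(a)\le1-e^{-\vartheta'u}$ in this range.

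Next, take $\varepsilon$ so small that $(1-2\varepsilon)^2>e^{-\eta/2}$. For any fixed $B$ and $1\le u\le B$,
\begin{align*}
\frac{V_s(a)}{V_0(a)}\ge(1-2\varepsilon)^2\big(e^{-\vartheta u}-o(1)\big)\ge e^{-\vartheta'u}.
\end{align*}

Finally, for $s\le2N$,
\begin{align*}
\sum_{i>2s}a_i^2\ge\varepsilon^2\sum_{s<i\le p/2}a_i^2\ge\frac{\varepsilon^2}3\sum_{i>s}a_i^2.
\end{align*}
Iterating from $s=\lceil k\rceil$ gives $V_s(a)\ge e^{-2}(\varepsilon^2/3)^{1+\log_2u}\,V_0(a)$ for $k\le s\le N$. This exceeds $e^{-\vartheta'u}V_0(a)$ for all $u\ge B$, provided $B$ is large in terms of $\varepsilon$.

In particular $a$ is slow, so $(1-2\eta)V_0(x)\le\Vs$ for the original $x$ and large $N$. As $\eta$ is arbitrary, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
If $x$ is slow, the constraint with $s=1$ gives $(x_1^*)^2\le(1-e^{-1/k})V_0(x)\le V_0(x)/k$. So slow vectors are flat, and $\Vs\le\Va$.

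Now let $x=x^*$ attain $\Va$, rescale so that $\Va=1$, and write $V_i=V_i(x)$. Put $\omega=\max\{1/L,k^{-1/2}\}$. Let $m$ be the first index with $V_m\le\omega$, or $m=N$ if there is no such index below $N$. Apply Lemma~\ref{lem:stretch} with $l_i=2/V_{i-1}$. Then $\Lambda\le2NL+1=o(p)$. On the $i$th interval $f=x_iV_{i-1}/2$, and the integral of $f^2$ over this interval is
\begin{align*}
\frac{x_i^2V_{i-1}}2\ge\frac{V_{i-1}^2-V_i^2}4.
\end{align*}
Let $W(t)=V_m+\int_t^\infty f^2$. Since $\sigma^2\le V_m\le1$,
\begin{align*}
W(0)\ge V_m+\frac{1-V_m^2}4\ge\sigma^2+\frac{1-\sigma^2}4.
\end{align*}
Similarly, $W\ge V_i^2/4$ on the $i$th interval. On that interval we also have $f^2\le V_{i-1}^2/(4k)$ and $V_i\ge V_{i-1}-1/k\ge(1-k^{-1/2})V_{i-1}$. Hence $-W'=f^2\le(1+o(1))W/k$ almost everywhere, and so
\begin{align*}
W(t)\ge e^{-(1+o(1))t/k}\,W(0).
\end{align*}
Lemma~\ref{lem:stretch} gives $V_0(x')=W(0)-o(1)$ and $G_s(x')\le W(0)-W(s)+\max\{\omega,s/N\}$. Thus $V_s(x')\ge W(s)-o(1)$ for $s\le k\sqrt L$. For larger $s$ we have $e^{-s/k}=o(1)$. So $x'$ is nearly slow, and Lemma~\ref{lem:regular} gives $\Vs\ge(1-o(1))W(0)$.
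\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
For $V>\sigma^2$ let $m=\min\{N,\lfloor k\log(V/\sigma^2)\rfloor\}$, with $m=N$ if $\sigma=0$. Then
\begin{align*}
\sigma^2/V\le e^{-m/k}\le\sigma^2/V+o(1).
\end{align*}
Suppose that $x\in RB_q^p$ is slow and $V_0(x)=V$. Put $y_i=V(e^{-(i-1)/k}-e^{-i/k})$ for $i\le m$, and $y_{m+1}=Ve^{-m/k}-\sigma^2$. The vector $(x_i^2)_i$ is majorized by $y$. Since $t\mapsto t^{q/2}$ is concave,
\begin{align*}
R^q\ge\sum_{i\le m}y_i^{q/2}=(1+o(1))\frac2q\,k^{1-q/2}\,V^{q/2}\big(1-e^{-qm/(2k)}\big).
\end{align*}
Hence $(1-o(1))V^{q/2}\le\sigma^q+\frac q2r^q$.

Conversely, let $V=(\sigma^q+\frac q2r^q)^{2/q}$. Put $x_i^2=(V/k)e^{-i/k}$ for $i\le m$, and $x_i=0$ otherwise. Comparison with an integral gives $\sum_i|x_i|^q\le R^q$. Also $V_s(x)=\max\{Ve^{-s/k},\sigma^2\}+o(V)$ uniformly in $s$. So $x$ is nearly slow, and Lemma~\ref{lem:regular} gives $\Vs\ge(1-o(1))V$.

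If $x\in RB_q^p$ is flat and $V_0(x)=V$, then
\begin{align*}
V-\sigma^2\le R^q\|x\|_\infty^{2-q}\le r^qV^{1-q/2},
\end{align*}
so $V\le\tau^2$. Conversely, put $m_0=k(1-\sigma^2/\tau^2)$, so that $Rm_0^{-1/q}=\tau/\sqrt k$. Let $x$ have $\lceil m_0\rceil$ entries equal to $R\lceil m_0\rceil^{-1/q}$. Then $x\in RB_q^p$, and $x$ is flat because $(k-\lceil m_0\rceil)\|x\|_\infty^2\le\sigma^2$. Moreover,
\begin{align*}
\|x\|^2\ge(\tau^2-\sigma^2)\frac{m_0}{\lceil m_0\rceil}\ge\tau^2-\sigma^2-\frac{\tau^2}k.
\end{align*}
Thus $\Va\ge(1-1/k)\tau^2$.
\end{proof}

\end{document}
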